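# Sharp Convergence Rate of an Accelerated Hybrid Conjugate Gradient Algorithm for the Hilbert Matrix Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Wang, Tian, and Pang tested their hybrid conjugate gradient algorithm on the quadratic form of the $n\times n$ Hilbert matrix, starting from $(10,\dots,10)^T$. We determine how many iterations this test requires in exact arithmetic. With the acceleration scheme used by those authors, the algorithm reduces to linear conjugate gradients, and we find its error up to an absolute constant factor, for every dimension and every iteration. For fixed $\varepsilon>0$, the function value falls below $\varepsilon$ after $\frac{\ln n}{2\pi^2}(\ln n-5\ln\ln n+O(1))$ iterations. No choice of conjugate parameters and step lengths does better. The worst initial point of the same norm needs asymptotically twice as many iterations. The lower bounds rest on a uniform estimate for the Blaschke product whose zeros are the eigenvalues of the Hilbert matrix.

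**Keywords:** hybrid conjugate gradient method; acceleration scheme; Hilbert matrix; convergence rate; lower bound

**MSC:** 65K05; 65F10; 47B35

## 1. Introduction

This paper concerns the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x)=x^THx,\qquad H=\Big(\frac1{i+j-1}\Big)_{i,j=1}^n. \tag{1}$$

The Hilbert matrix $H$ is positive definite, and its condition number grows exponentially with $n$. We denote its eigenvalues in decreasing order by $\lambda_1,\dots,\lambda_n$ and put $b=(1,\dots,1)^T$.

In [1], problem (1) with $x_0=10b$ serves as a stability test for a hybrid conjugate gradient (CG) method, called NMHSDY. With $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, its directions are $d_0=-g_0$ and

$$d_{k+1}=-\Big(1+\beta_{k+1}\frac{g_{k+1}^Td_k}{\|g_{k+1}\|^2}\Big)g_{k+1}+\beta_{k+1}d_k, \tag{2}$$

where

$$\beta_{k+1}=\max\Big\{0,\min\Big\{\frac{\|g_{k+1}\|^2}{y_k^Td_k},\ \vartheta_k\frac{g_{k+1}^Ty_k}{y_k^Td_k}\Big\}\Big\},\qquad \vartheta_k=1-\frac{(g_{k+1}^Td_k)^2}{\|g_{k+1}\|^2\|d_k\|^2}. \tag{3}$$

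The reported iteration counts are moderate although the condition numbers are enormous. This raises a question: how many iterations does this test really require?

Several earlier results bear on it. Widom [2] proved that the number of eigenvalues of $H$ above a fixed level in $(0,\pi)$ is asymptotic to an explicit multiple of $\ln n$. Extensions and related determinant asymptotics are given in [3,4]. Beckermann and Townsend [5] proved that

$$\lambda_{k+1}\le 4\lambda_1\exp\big(-\pi^2k/\ln(8n-4)\big).$$

Together with the elementary bound $f(x_k)\le\lambda_{k+1}\|x_0\|^2$ for linear CG, this shows that $(1+o(1))\pi^{-2}\ln^2n$ iterations suffice for a fixed tolerance. It is the best estimate that we can extract from the literature, and we know of no corresponding lower bound. The theory of Beckermann and Kuijlaars [6,7] treats iteration numbers proportional to $n$ through the limiting eigenvalue distribution, which here is a point mass at zero.

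We answer the question for all accuracies. Define

$$M_k=\min\Big\{k+1,\ \ln\frac{en}{k+1}\Big\},\qquad \rho_k=\frac{\lambda_{k+1}}{M_k^2},\qquad 0\le k<n. \tag{4}$$

For the accelerated method in exact arithmetic, started at $10b$, we prove that $f(x_k)$ lies between two absolute constant multiples of $n\rho_k^2$. It follows that the estimate above is too large by a factor of two, and we also obtain the second term of the iteration count. The lower bounds remain valid for every line search and every conjugate parameter.

Section 2 states the algorithm and its optimality property. Section 3 proves the two-sided error estimates, Section 4 converts them into iteration counts, and Section 5 concludes.

## 2. Motivation, Algorithm, and Optimality Property

The experiments of [1] combine (2) and (3) with Andrei's acceleration scheme [8], which rescales a trial step. We study this version, and we assume exact arithmetic throughout.

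**Algorithm 1** (accelerated NMHSDY).

- **Step 0.** Choose $x_0$, and put $d_0=-g_0$ and $k=0$.
- **Step 1.** Terminate if $g_k=0$; later iterates are then understood to equal $x_k$.
- **Step 2.** Obtain a trial step $\alpha_k>0$ from any line search.
- **Step 3.** Put
$$x_{k+1}=x_k-\frac{g_k^Td_k}{(\nabla f(x_k+\alpha_kd_k)-g_k)^Td_k}\,\alpha_kd_k.$$
- **Step 4.** Form $d_{k+1}$ from (2) and (3), increase $k$ by one, and return to Step 1.

Let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. The next statement is a consequence of the classical theory of linear CG [9].

**Theorem 1.** *For problem (1), Algorithm 1 generates the linear CG iterates. In particular,*

$$f(x_k)=\min_{p\in\mathcal P_k}f(p(H)x_0),\qquad \Big(\sum_{j=0}^k\|g_j\|^{-2}\Big)^{-1}=\min_{p\in\mathcal P_k}\|2Hp(H)x_0\|^2, \tag{5}$$

*where the second formula assumes $g_k\ne0$.*

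**Proof.** For a quadratic, Step 3 is an exact line search. Hence $g_{k+1}^Td_k=0$, $\vartheta_k=1$, and $y_k^Td_k=\|g_k\|^2$. If the directions so far are those of linear CG, then $g_{k+1}^Tg_k=0$. Both entries of the minimum in (3) then equal $\|g_{k+1}\|^2/\|g_k\|^2$, so (2) is the next linear CG direction.

The first formula in (5) is the standard optimality property. For the second, the vectors $2Hp(H)x_0$ form the affine hull of the mutually orthogonal vectors $g_0,\dots,g_k$. □

Below, $c$ and $C$ denote positive absolute constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. Constants in $O(\cdot)$ are absolute unless stated otherwise. We use two classical facts:

- $1\le\lambda_1<\pi$, by $H_{11}=1$ and Hilbert's inequality.
- There is an absolute $A\ge1$ such that the Hilbert matrix of order $2m$ has smallest eigenvalue at least $A^{-m}$, for all $m\ge1$ [10].

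The initial point of [1] has a special relation to $H$. Put $a_j=j-\frac12$ for $j\ge1$, $D=\operatorname{diag}(a_1,\dots,a_n)$, and $\tilde b=D^{-1}b$. Since $H_{ij}=1/(a_i+a_j)$,

$$DH+HD=bb^T,\qquad D^{-1}H+HD^{-1}=\tilde b\tilde b^T. \tag{6}$$

The first identity is the displacement structure used in [5]. The use of both Lyapunov identities together with the Blaschke product below is known in the spectral theory of Hankel operators; see Pushnitski [11].

Let $\xi_j$ and $\tilde\xi_j$ be the coordinates of $b$ and $\tilde b$ in an orthonormal eigenbasis of $H$, and define

$$\mu=\sum_{j=1}^n\xi_j^2\delta_{\lambda_j},\qquad \tilde\mu=\sum_{j=1}^n\tilde\xi_j^2\delta_{\lambda_j},\qquad B(z)=\prod_{j=1}^n\frac{z-\lambda_j}{z+\lambda_j}.$$

Note that $B(-z)=1/B(z)$ and that $|B|\le1$ on $(0,\infty)$.

**Lemma 1.** *The eigenvalues of $H$ are simple, and*

$$\frac1{B(z)}=1+b^T(zI-H)^{-1}\tilde b=1+\sum_{j=1}^n\frac{\xi_j\tilde\xi_j}{z-\lambda_j}, \tag{7}$$

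$$|\xi_j\tilde\xi_j|=2\lambda_j\prod_{i\ne j}\frac{\lambda_i+\lambda_j}{|\lambda_i-\lambda_j|}. \tag{8}$$

**Proof.** If $Hv=\lambda v$ with $v\ne0$, then (6) gives $(b^Tv)^2=2\lambda v^TDv>0$. No eigenvector is orthogonal to $b$, so each eigenspace has dimension one. Also, $D^{-1}(zI+H)D=zI-H+\tilde bb^T$. Taking determinants gives (7), and comparing residues gives (8). □

## 3. Convergence Rate for the Hilbert Matrix Problems

For $r>0$, put $\tau(r)=\ln(e+1/r)$. Since $\tau\ge1$ and $|\tau(\lambda)-\tau(r)|\le|\ln(\lambda/r)|$, we have

$$\tau(\lambda)/\tau(r)\le1+|\ln(\lambda/r)|,\qquad \lambda,r>0. \tag{9}$$

We begin with upper bounds for the two spectral measures.

**Lemma 2.** *For $r>0$ and $\gamma\in\{3/2,2\}$,*

$$\int\frac{d\mu(\lambda)}{(r+\lambda)^\gamma}\le Cnr^{1-\gamma},\qquad \int\frac{d\tilde\mu(\lambda)}{(r+\lambda)^\gamma}\le\frac{Cr^{1-\gamma}}{\tau(r)}.$$

**Proof.** We first show that a unit vector $v$ with $v^THv\le r$ satisfies

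$$\|D^{-1}v\|\le C/\tau(r). \tag{10}$$

Let $m=\lfloor\ln(1/r)/\ln(16A^2)\rfloor$. If $m<1$, then $\|D^{-1}\|=2$ suffices. Otherwise put $\theta=(4A)^{-1/2}$ and $V(t)=\sum_jv_jt^{j-1}$, with $v_j=0$ for $j>n$. Let $V_0$ be the sum of the first $2m$ terms. We have $\int_0^1V^2=v^THv\le r$, and $|V-V_0|^2\le2\theta^{4m}$ on $[0,\theta]$. Therefore

$$A^{-m}\theta^{2m}\sum_{j\le m}v_j^2\le\int_0^1V_0(\theta t)^2\,dt\le\frac{2r}\theta+4\theta^{4m}.$$

Since $r\le(16A^2)^{-m}$, this gives $\sum_{j\le m}v_j^2\le C4^{-m}$. Hence $\|D^{-1}v\|^2\le C4^{-m}+m^{-2}$, which proves (10).

Now let $v$ be the projection of $b$ onto the eigenspaces with eigenvalues at most $r$. By (6),

$$\|v\|^4=(b^Tv)^2=2v^TDHv\le2r\|Dv\|\,\|v\|.$$

Thus $\mu((0,r])=\|v\|^2\le2nr$. The same argument for $\tilde b$ and $D^{-1}$, combined with (10), gives $\tilde\mu((0,r])\le Cr/\tau(r)$. Finally,

$$\int\frac{d\mu(\lambda)}{(r+\lambda)^{\gamma}}=\gamma\int_0^\infty\frac{\mu((0,\lambda])}{(r+\lambda)^{\gamma+1}}\,d\lambda,$$

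and likewise for $\tilde\mu$. The lemma follows from these formulas and (9). □

The next lemma is the central estimate.

**Lemma 3.** *For $0<r\le1$, we have $B(r)^2\le C\tau(r)/n$.*

**Proof.** Let $u=(rI+H)^{-1}b$. We may assume that $B(r)$ and all the $u_j$ are nonzero. This excludes only finitely many $r$, which are recovered by continuity.

*Step 1: an auxiliary rational function.* Define

$$\psi(s)=1-\sum_{j=1}^n\frac{u_j}{s+a_j},\qquad P(s)=\psi(s)\psi(-s).$$

Then $\psi(a_j)=ru_j$ for $1\le j\le n$, and $\psi(0)=B(r)$ by (7). The function $P$ is even, tends to $1$ at infinity, and has residue $ru_j^2$ at $a_j$. With $a_0=0$, $m_0=B(r)^2$, and $m_j=2ru_j^2/a_j$, it follows that

$$P(s)=\sum_{j=0}^nm_j\frac{s^2}{s^2-a_j^2},\qquad \sum_{j=0}^nm_j=1. \tag{11}$$

By sign changes, $P$ has a zero $z_j\in(a_{j-1},a_j)$ for each $1\le j\le n$. The numbers $\pm z_j$ are all of its zeros. Hence

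$$\psi(s)=\prod_{j=1}^n\frac{s\pm z_j}{s+a_j}$$

for a suitable choice of signs. Let $Z$ be the set of positive zeros of $\psi$. For a parameter $t\ge1$, put

$$w(s)=\frac t{s^2+t^2},\qquad \Phi(t)=P(it)=|\psi(it)|^2=t\sum_{j=0}^nm_jw(a_j).$$

Then $B(r)^2\le\Phi(t)\le1$.

*Step 2: the set $Z$ is sparse.* Let $t\ge2$ and $s=te^{i\pi/4}$. From (11), $\operatorname{Re}P(s)-\operatorname{Im}P(s)\ge\Phi(t)$, so $|P(s)|\ge\Phi(t)/\sqrt2$. Moreover,

$$\psi(s)+\psi(-s)=2B(r)+2\sum_{j=1}^n\frac{u_j}{a_j}\frac{s^2}{s^2-a_j^2}.$$

We have $|s^2/(s^2-a_j^2)|\le\sqrt2\,tw(a_j)$ and $\sum_{j\ge1}tw(a_j)/a_j\le C\ln t$. The Cauchy–Schwarz inequality gives

$$|\psi(s)+\psi(-s)|^2\le C\Phi(t)(\ln t)/r.$$

The ratio $q=\psi(-s)/\psi(s)$ satisfies $q+2+q^{-1}=(\psi(s)+\psi(-s))^2/P(s)$. Therefore $|q|\le C(\ln t)/r$.

For a lower bound on $|q|$, consider

$$h(a)=\ln\Big|\frac{s+a}{s-a}\Big|=\operatorname{artanh}\big(\sqrt2\,a\,w(a)\big).$$

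On $(0,\infty)$ this function first increases and then decreases, and $0<h<1$. The intervals $(z_j,a_j)$ are disjoint, so

$$\ln|q|=\sum_{j=1}^n\big(h(a_j)-h(z_j)\big)+2\sum_{\zeta\in Z}h(\zeta)\ge-1+2\sum_{\zeta\in Z}\zeta w(\zeta).$$

Thus $\sum_Z\zeta w(\zeta)\le C(\tau(r)+\ln t)$. At most $t/8+2$ points of $Z$ lie below $t/8$, and $w\le1/t$ on the real axis. Splitting the sum at $t/8$ gives

$$\sum_{\zeta\in Z}w(\zeta)\le\frac18+\frac{C(\tau(r)+\ln t)}t.$$

Hence there is an absolute $C_0\ge2$ such that

$$\sum_{\zeta\in Z}w(\zeta)\le\frac14\qquad\text{when } t=C_0\tau(r). \tag{12}$$

*Step 3: a residue identity.* Consider the odd meromorphic function

$$Q(s)=\tan(\pi s)P(s)+\frac r{2\pi}\big(\psi(-s)^2-\psi(s)^2\big).$$

It satisfies

$$2\pi rQ(s)=\big(r\psi(-s)+\pi\tan(\pi s)\psi(s)\big)^2-\big(r^2+\pi^2\tan^2(\pi s)\big)\psi(s)^2.$$

For $1\le j\le n$, the first bracket is regular at $a_j$ because $\psi(a_j)=ru_j$. Also, $\pi^2\tan^2(\pi s)-(s-a_j)^{-2}$ is regular there. So $Qw$ has residue $-(\psi^2w)'(a_j)/(2\pi r)$ at $a_j$. For $j>n$ its residue at $a_j$ is $-P(a_j)w(a_j)/\pi$, and at $it$ its residue is $Q(it)/(2i)$. Opposite poles have equal residues.

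The function $Q$ is uniformly bounded on circles centered at the origin with large integer radius. The residues of $Qw$ therefore sum to zero:

$$\frac{\pi Q(it)}i=2\sum_{j>n}P(a_j)w(a_j)+\Sigma,\qquad \Sigma=\frac1r\sum_{j=1}^n(\psi^2w)'(a_j).$$

The left side equals $\pi\tanh(\pi t)\Phi(t)-r\operatorname{Im}(\psi(it)^2)$. Since $r\le1\le t$, we obtain

$$2\Phi(t)\le2\sum_{j>n}P(a_j)w(a_j)+\Sigma\le5\Phi(t). \tag{13}$$

*Step 4: bounds for $\Sigma$.* As $\psi(a_j)^2/r=a_jm_j/2$, we have $\Sigma=\sum_{j=1}^nm_jw(a_j)\chi(a_j)$, where

$$\chi(a)=\frac{a\psi'(a)}{\psi(a)}+\frac{aw'(a)}{2w(a)}=\sum_{\zeta\in Z}\frac{2a^2}{a^2-\zeta^2}+R(a),$$

$$R(a)=\sum_{l=1}^n\Big(\frac a{a+z_l}-\frac a{a+a_l}\Big)-\sum_{\zeta\in Z}\frac{2a}{a+\zeta}-\frac{a^2}{a^2+t^2}.$$

By interlacing, the first sum in $R(a)$ lies in $[0,1]$ for $a>0$. Hence $-(2n+1)\le R(a)\le1$. For $\zeta\in Z$, partial fractions and (11) give

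$$\sum_{j=1}^nm_j\frac{a_j^2w(a_j)}{a_j^2-\zeta^2}=w(\zeta)\big(\Phi(t)-P(\zeta)\big)=w(\zeta)\Phi(t).$$

Consequently,

$$-\frac{2n+1}t\,\Phi(t)\le\Sigma\le\Big(\frac1t+2\sum_{\zeta\in Z}w(\zeta)\Big)\Phi(t). \tag{14}$$

*Step 5: two choices of $t$.* By (11), $P(a_j)>0$ for $j>n$. Put $J=\sum_{j>n}P(a_j)/a_j^2$.

First take $t=n$. Then $w(a_j)\ge n/(2a_j^2)$ for $j>n$, and (13) and (14) give $nJ\le8$.

Next take $t=C_0\tau(r)$. Then (12)–(14) give $2\Phi(t)\le2tJ+\Phi(t)$. Hence $B(r)^2\le\Phi(t)\le16C_0\tau(r)/n$. □

We shall average Lemma 3 against the probability measure

$$d\omega_r(\lambda)=\frac{\sqrt r\,d\lambda}{\pi\sqrt\lambda\,(r+\lambda)},\qquad \lambda>0.$$

This is the harmonic measure of $\mathbb C\setminus[0,\infty)$ at $-r$. After the substitution $\lambda=t^2$, the Poisson formula for the half-plane gives, for $\theta\ge0$,

$$\int\ln|\lambda-\theta|\,d\omega_r=\ln(r+\theta),\qquad \int\ln(\lambda+\theta)\,d\omega_r=2\ln(\sqrt r+\sqrt\theta). \tag{15}$$

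The proof of the next lemma is the classical argument for Kolmogorov's inequality; see [12].

**Lemma 4.** *Let $F(z)=\gamma_0+\sum_j\gamma_j/(z-\lambda_j)$ have real coefficients, not all zero. For $r>0$, put*

$$\|F\|_r=|F(-r)|+r\sum_{j=1}^n\frac{|\gamma_j|}{(r+\lambda_j)^2}.$$

*Then $\int\ln^+(|F|/\|F\|_r)\,d\omega_r\le C$.*

**Proof.** Normalize $\|F\|_r=1$ and set

$$S_\pm(z)=\sum_{j=1}^n\frac{r\max\{\pm\gamma_j,0\}}{(r+\lambda_j)(\lambda_j-z)}.$$

Then $S_\pm(-r)\le1$ and $F(z)=F(-r)-(1+z/r)(S_+(z)-S_-(z))$. On the positive axis,

$$\ln^+|F|\le\ln(1+\lambda/r)+3|S_+|^{1/3}+3|S_-|^{1/3}.$$

The first term has integral $\ln4$ by (15). Unless it vanishes identically, $S_\pm$ maps $\mathbb C\setminus[0,\infty)$ into $\mathbb C\setminus(-\infty,0]$. Thus $\operatorname{Re}S_\pm^{1/3}$ is a positive harmonic function that dominates $\frac12|S_\pm|^{1/3}$. The integral of its boundary values against harmonic measure is at most its value at $-r$. Hence $\int|S_\pm|^{1/3}d\omega_r\le2$. □

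We also need some information on the spacing of the eigenvalues, uniformly in $n$. It follows from the same estimates. Put

$$t_j=\ln(1/\lambda_j)>-2,\qquad N(T)=\#\{j:t_j\le T\},\qquad \Lambda=\ln(en).$$

**Lemma 5.** *The following statements hold.*

*(a) For $1\le T\le n$, we have $N(T)=\frac T{\pi^2}\ln\frac nT+O(T+\ln n)$. For real $T$ and $u\ge0$, we have $N(T+u)-N(T)\le C(1+u)\Lambda$.*

*(b) For $0\le k<n$, we have $\sum_{j\le k+1}(\lambda_{k+1}/\lambda_j)^{1/2}\le CM_k$.*

*(c) For $0\le k<n$, there is an index $i\le k+1$ with $k+2-i\ge cM_k$ and $\lambda_i\le C\lambda_{k+1}$.*

**Proof.** For $t\ge0$, put $r=e^{-t}$ and $L(t)=\ln(2+n/(1+t))$. The function $L$ is decreasing and 1-Lipschitz, and $\tau(r)\asymp1+t$. By (15),

$$G(t):=-\int\ln|B|\,d\omega_r=\sum_{j=1}^n\phi(t-t_j),\qquad \phi(u)=2\ln(1+e^{-|u|/2})-\ln(1+e^{-|u|}).$$

Here $\phi(u)\asymp e^{-|u|/2}$ and $\int_{\mathbb R}\phi=\pi^2/2$.

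By (7), Lemma 2, and the Cauchy–Schwarz inequality, $\|1/B\|_r\le1+C\sqrt{n/\tau(r)}$. Lemma 4 therefore bounds $G$ from above. In the other direction, Lemma 3, (9), and $|B|\le1$ give

$$-\ln|B(\lambda)|\ge\tfrac12L(t)-C-|\ln(\lambda/r)|,\qquad 0<\lambda\le1.$$

On $(1,\infty)$, which has $\omega_r$-measure at most $\sqrt r$, we have $-\ln|B|\ge0$. Together these bounds give

$$\tfrac12(1-e^{-t/2})L(t)-C\le G(t)\le\tfrac12L(t)+C. \tag{16}$$

For $0\le S\le T$, the integral $\int_S^T\phi(t-t_j)\,dt$ differs from $\frac{\pi^2}2\mathbf 1_{\{S<t_j\le T\}}$ by at most $C(\phi(S-t_j)+\phi(T-t_j))$. Summing over $j$ and using (16), we get

$$\pi^2\big(N(T)-N(S)\big)=\int_S^TL(t)\,dt+O\big(T-S+L(S)\big). \tag{17}$$

(a) We have $N(0)\le CG(0)\le C\Lambda$, and $\int_0^TL=T\ln(n/T)+O(T)$ for $1\le T\le n$. Both claims now follow from (17).

(b) Put $\ell=\ln(en/(k+1))$ and $T=\max\{1,t_{k+1}\}$. Then $k+1\le N(T)\le C\sqrt{nT}$, by (a) if $T\le n$ and trivially otherwise. Hence $L(T)\le C\ell$. The sum in (b) is at most $CG(T)\le C\ell$. It is also at most $k+1$.

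(c) By (17), there are absolute constants $W,L_0\ge1$ such that

$$N(S+W)-N(S)\ge L(S)\qquad\text{whenever } S\ge0 \text{ and } L(S)\ge L_0.$$

If $\ell$ is below a suitable absolute constant, take $i=k+1$. Otherwise $L(S)\ge\ell/2\ge L_0$ for all $0\le S\le W(k+1)$. In particular, $t_{k+1}\le W(k+1)$. If $t_{k+1}\le W$, take $i=1$. If not, take $i=N(t_{k+1}-W)+1$, so that $k+2-i\ge\ell/2$ and $\lambda_i\le e^W\lambda_{k+1}$. □

We now show that a CG polynomial cannot be too small on the spectrum.

**Lemma 6.** *Let $0\le k<n$ and $r=\big(2\sum_{j\le k+1}\lambda_j^{-1/2}\big)^{-2}$. If $p\in\mathcal P_k$ has all its zeros in $(0,\pi)$, then*

$$Y:=\sum_{j=1}^n\frac{\lambda_j\,|\xi_j\tilde\xi_j\,p(\lambda_j)|}{(r+\lambda_j)^2}\ge c\sqrt{\frac n{\tau(r)}}.$$

**Proof.** The definition of $r$ gives $r\le\lambda_{k+1}/4<1$ and $(k+1)\sqrt r<1$. Lagrange interpolation at $\lambda_1,\dots,\lambda_{k+1}$ and (8) yield the preliminary bound

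$$1=p(0)\le\sum_{j\le k+1}|p(\lambda_j)|\frac{|\xi_j\tilde\xi_j|}{2\lambda_j}\le2Y. \tag{18}$$

Define

$$\Pi(z)=\prod_{j\le k+1}\Big(1+\frac z{\lambda_j}\Big),\qquad F(z)=\frac{zp(z)}{B(z)\Pi(z)}.$$

The zeros of $\Pi$ are cancelled by poles of $B$, and $F$ is bounded at infinity. So $F$ has the form required in Lemma 4, with $\gamma_j=\lambda_jp(\lambda_j)\xi_j\tilde\xi_j/\Pi(\lambda_j)$. Since $\Pi(\lambda_j)\ge1$ and $\Pi(-r)\ge1-\sum_{j\le k+1}r/\lambda_j\ge3/4$, we have

$$\|F\|_r\le r\big(2p(-r)+Y\big). \tag{19}$$

Lemma 3 applies only on $(0,1]$, so we move the remaining mass of $\omega_r$ there. Put $\kappa=\omega_r([1,\infty))\le2\sqrt r/\pi$, and define $d\eta=d\omega_r+\kappa\,d\lambda$ on $(0,1)$. Then $\eta$ is a probability measure and $\eta\le5\omega_r$. For $0\le\theta<\pi$, (15) gives

$$\begin{aligned}\int\ln|\lambda-\theta|\,d\eta&=\ln(r+\theta)-\int_1^\infty\ln|\lambda-\theta|\,d\omega_r+\kappa\int_0^1\ln|\lambda-\theta|\,d\lambda\\&\ge\ln(r+\theta)-C\sqrt r.\end{aligned}$$

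Summing over the at most $k+1$ zeros of $zp(z)$, we obtain

$$\int\ln|\lambda p(\lambda)|\,d\eta\ge\ln\big(rp(-r)\big)-C.$$

Furthermore, (15), Lemma 3, and (9) give

$$\int\ln\Pi\,d\eta\le10\sum_{j\le k+1}\sqrt{r/\lambda_j}=5,\qquad -\int\ln|B|\,d\eta\ge\frac12\ln\frac n{\tau(r)}-C.$$

On the other hand, $\int\ln|F|\,d\eta\le\ln\|F\|_r+C$ by Lemma 4. Combining these inequalities with (19) yields

$$p(-r)\sqrt{n/\tau(r)}\le C\big(p(-r)+Y\big).$$

The zeros of $p$ are positive, so $p(-r)\ge1$. Dividing by $p(-r)$ and using (18), we get $\sqrt{n/\tau(r)}\le C(1+Y)\le3CY$. □

We can now prove the main result.

**Theorem 2.** *Apply Algorithm 1 to problem (1), and define $\rho_k$ by (4). The following estimates hold for all $n\ge1$ and $0\le k<n$, with absolute constants.*

*(i) If $x_0=10b$, then*

$$f(x_k)\asymp n\rho_k^2,\qquad \Big(\sum_{j=0}^k\|g_j\|^{-2}\Big)^{-1}\asymp n\rho_k^3.$$

*(ii) Over all initial points,*

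$$\sup_{x_0\ne0}\frac{f(x_k)}{\|x_0\|^2}\asymp\rho_k.$$

**Proof.** For $m\in\{1,2\}$, let $E_m=\min_{p\in\mathcal P_k}\int\lambda^mp^2\,d\mu$. By (5), the two quantities in (i) are $100E_1$ and $400E_2$.

*Lower bounds.* Take $r$ as in Lemma 6. By Lemma 5(b), $r\ge c\rho_k$. The polynomial attaining $E_m$ is the orthogonal polynomial of degree $k$ for $\lambda^{m+1}d\mu$, a measure with $n$ atoms. Its zeros therefore lie in $[\lambda_n,\lambda_1]$. Lemma 6, the Cauchy–Schwarz inequality, and Lemma 2 give

$$\frac{cn}{\tau(r)}\le Y^2\le E_m\int\frac{\lambda^{2-m}}{(r+\lambda)^4}\,d\tilde\mu\le\frac{CE_m}{r^{m+1}\tau(r)}.$$

The factor $\tau(r)$ cancels, and $E_m\ge cn\rho_k^{m+1}$.

For (ii), choose $x_0=(rI+H)^{-3/4}b$. Lemma 2 gives $\|x_0\|^2\le Cnr^{-1/2}$. We have $f(x_k)=\int\lambda(r+\lambda)^{-3/2}p^2\,d\mu$, where $p\in\mathcal P_k$ is again an orthogonal polynomial with zeros in $[\lambda_n,\lambda_1]$. Hence

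$$\frac{cn}{\tau(r)}\le Y^2\le f(x_k)\int\frac{\lambda\,d\tilde\mu}{(r+\lambda)^{5/2}}\le\frac{Cf(x_k)}{\sqrt r\,\tau(r)}.$$

So $f(x_k)\ge cr\|x_0\|^2$.

*Upper bounds.* We use the standard device of annihilating the largest eigenvalues and damping the rest [13]. Take $i$ from Lemma 5(c), and put $h=\lfloor(k+1-i)/2\rfloor+1\ge cM_k$. The Jackson kernel defines a polynomial $q$ of degree $2(h-1)$ by

$$q(\sin^2\varphi)=\Big(\frac{\sin h\varphi}{h\sin\varphi}\Big)^4.$$

Then $p(\lambda)=q(\lambda/\lambda_i)\prod_{j<i}(1-\lambda/\lambda_j)$ belongs to $\mathcal P_k$. Put $\rho=\lambda_i/h^2\le C\rho_k$. On the spectrum of $H$, we have $|p(\lambda)|\le\min\{1,(\rho/\lambda)^2\}$, and therefore

$$\lambda p(\lambda)^2\le\rho,\qquad \lambda^mp(\lambda)^2\le\frac{4\rho^{m+2}}{(\rho+\lambda)^2}\quad(m=1,2).$$

The first inequality gives the upper bound in (ii). The second, with Lemma 2, gives $E_m\le Cn\rho_k^{m+1}$. □

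**Remark 1.** Any method with $x_{k+1}\in x_0+\operatorname{span}\{g_0,\dots,g_k\}$ has $x_k=p(H)x_0$ for some $p\in\mathcal P_k$. Started at $10b$, it therefore satisfies $f(x_k)\ge cn\rho_k^2$ and $\|g_k\|^2\ge cn\rho_k^3$ for all $k<n$. This covers NMHSDY without acceleration, its modified secant variant, and the MHSCG, DK+, and HSDY methods compared in [1], with arbitrary step lengths. It does not cover preconditioned methods.

## 4. Performance in Terms of Iteration Counts

Put $\rho_n=0$. For real $T$, let $K(T)$ be the first index $k$ with $\rho_k\le e^{-T}/\Lambda^2$.

**Lemma 7.** *For $1\le T\le n$ and bounded $u$,*

$$K(T+u)=\frac T{\pi^2}\ln\frac nT+O(T+\ln n),$$

*where the implied constant depends only on the bound for $|u|$.*

**Proof.** By Lemma 5(a), it suffices to prove $K(T)=N(T)+O(\Lambda+\max\{T,0\})$ for real $T$ and large $n$. Since $M_k\le\Lambda$, we have $K(T)\ge N(T)-1$.

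If $T\le\sqrt n$, take $k=\max\{N(T+3),\lceil\Lambda\rceil\}=N(T)+O(\Lambda)$. Then $k+1\le n^{3/4}$, so $M_k\ge\Lambda/4$. Hence $\rho_k\le16e^{-T-3}/\Lambda^2$, and $K(T)\le k$.

If $T>\sqrt n$, then $M_k\ge1$ gives $K(T)\le N(T+2\ln\Lambda)=N(T)+O(\Lambda\ln\Lambda)$. The last error is $O(T)$. □

### 4.1. Dependence on the Relative Accuracy

**Theorem 3.** *Apply Algorithm 1 to (1) with $x_0=10b$. For $0<\delta<1$, let $k(\delta)$ be the first index with $f(x_k)\le\delta f(x_0)$, and put $T=1+\frac12\ln\frac1{\delta\Lambda^4}$. Uniformly in $n$ and $\delta$:*

*(i) if $T\le1$, then $k(\delta)\asymp\delta^{-1/4}$;*

*(ii) if $1\le T\le n$, then $k(\delta)=\frac T{\pi^2}\ln\frac nT+O(T+\ln n)$;*

*(iii) if $T\ge n$, then $k(\delta)\asymp n$.*

**Proof.** Since $1\le k(\delta)\le n$, we may assume that $n$ is large. Theorem 2 gives $f(x_k)/f(x_0)\asymp\rho_k^2$. Hence $K(T-C)\le k(\delta)\le K(T+C)$, and Lemma 7 proves (ii). Applying (ii) with $T$ a sufficiently small fixed multiple of $n$ proves (iii), by monotonicity.

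For (i), Lemma 5(a) provides an absolute $T_0$ with $N(T_0)\ge\Lambda$. For $k+1\le\Lambda/2$, we thus have $\lambda_{k+1}\asymp1$ and $M_k=k+1$, so that

$$f(x_k)/f(x_0)\asymp(k+1)^{-4}.$$

Because $\delta^{-1/4}\le\Lambda$, this proves the lower bound. It also proves the upper bound when $\delta^{-1/4}\le c\Lambda$ for a small enough $c$. In the remaining case, (ii) gives $k(\delta)\le k(\Lambda^{-4})=O(\Lambda)=O(\delta^{-1/4})$. □

### 4.2. Dependence on the Dimension

**Theorem 4.** *Fix $\varepsilon>0$ and apply Algorithm 1 to (1). As $n\to\infty$, the following hold, with implied constants depending on $\varepsilon$.*

*(i) From $x_0=10b$, the number of iterations needed to reach $f(x_k)\le\varepsilon$ is*

$$\frac{\ln n}{2\pi^2}\big(\ln n-5\ln\ln n+O(1)\big).$$

*(ii) From $x_0=10b$, the number needed to reach $\|g_k\|\le\varepsilon$ is*

$$\frac{\ln n}{3\pi^2}\big(\ln n+O(\ln\ln n)\big).$$

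*(iii) Over all $x_0$ with $\|x_0\|=10\sqrt n$, the largest number needed to reach $f(x_k)\le\varepsilon$ is*

$$\frac{\ln n}{\pi^2}\big(\ln n-3\ln\ln n+O(1)\big).$$

**Proof.** By Theorem 2, the count in (i) lies between two values $K(T+O(1))$ with $T=\frac12\ln n-2\ln\ln n$. The same holds in (iii) with $T=\ln n-2\ln\ln n$. In both cases $\ln(n/T)=\ln n-\ln\ln n+O(1)$, and Lemma 7 gives the stated formula.

For (ii), Theorem 2 implies

$$cn\rho_k^3\le\min_{j\le k}\|g_j\|^2\le C(k+1)n\rho_k^3.$$

So the count is at least $K(\frac13\ln n-2\ln\Lambda-O(1))$. At $k=K(\frac13\ln n)=O(\Lambda^2)$, the right side is $O(\Lambda^{-4})$, which is below $\varepsilon^2$ for large $n$. Lemma 7 applied to these two bounds proves (ii). □

**Remark 2.** The counts tabulated in [1] often exceed $n$; for example, 151 iterations are reported for $n=50$. Algorithm 1 terminates within $n$ steps in exact arithmetic, so those counts must reflect inexact steps or rounding. Our results give no upper bound for unaccelerated Wolfe steps and do not model rounding. We have also omitted the stagnation test and the iteration cap used in [1].

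## 5. Conclusions

In exact arithmetic, the error of the accelerated NMHSDY algorithm on the Hilbert test is now known up to an absolute constant at every iteration. The relative error decays like $k^{-4}$ during an initial phase whose length is of order $\ln n$. After that phase, and while $k\le\sqrt n$, it is comparable to $\lambda_{k+1}^2/\ln^4n$. A fixed tolerance on the function value requires asymptotically $\ln^2n/(2\pi^2)$ iterations, and no other conjugate parameter or line search can reduce this number. It is asymptotically half the worst-case count, because the constant initial vector generates the displacement structure (6).
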